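# Gaussian Width Lower Bounds and the Optimal Regret Rate for Linear Bandits with Smooth Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gouverneur, Rodríguez-Gálvez, Oechtering and Skoglund bound the Bayesian regret of Two Steps Thompson Sampling, in $d$-dimensional linear bandits with smooth rewards, by $\sqrt{dT}$ times the entropy integral of the action set. We determine how far this bound can be lowered when the prior does not shrink with the horizon. Suppose that the prior has a Gaussian component of scale $\sigma$ and that the two rewards in each pair of steps share their noise process. Over action sets of Gaussian width $w$, the optimal worst-case regret is then $\Theta\big(\frac w\sigma(d+\log T)\log T\big)$. The ball forces the first term and the discrete cube forces the second. On the vertices of any polytope in general position, the sharp constant in front of $\log^2T$ under a Gaussian prior is exactly $w/\sigma$. Two Steps Thompson Sampling itself has regret $O(\log^3T)$ on every compact action set, but it can be worse than optimal by an unbounded factor.

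## 1 Introduction

In a linear bandit problem, an agent repeatedly chooses an action $a\in\mathbb R^d$ and is paid $\langle a,\Theta\rangle$ plus noise, where $\Theta$ is unknown and drawn from a prior. Its Bayesian regret is the expected reward that it loses, over $T$ steps, by not knowing $\Theta$.

Using the information ratio of Russo and Van Roy [19], Dong and Van Roy [9] bounded the regret of Thompson Sampling by $O(d\sqrt{T\log T})$. Gouverneur et al. [12] added the hypothesis that the rewards form a subgaussian process indexed by the actions. For a variant that updates its posterior after every second step, they state the bound
$$24\sqrt{dT}\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,\varepsilon)}\,d\varepsilon,\tag{1}$$
where $\mathcal N$ is the covering number, and the bound $7d\sqrt T$ for subsets of the unit ball. They consider this rate tight in view of [8]. With independent noise, $d\sqrt T$ is indeed attainable [23], and it is unavoidable even for a fixed Gaussian prior [17, 24]. These lower bounds do not apply when the noise in two rewards can cancel, as it does in the chaining argument of [12].

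Faster rates are known under additional structure. Lai [14] found the Bayesian rate $\log^2T$ for finitely many arms; see also [5]. Logarithmic or polylogarithmic regret is possible for strongly convex losses with two queries [3], for curved sets with full information [13], and on the sphere when the noise vanishes at the optimum [15]. Noise that is linear in the action is studied in [10], with one query per draw. None of these works gives the optimal rate for smooth rewards on general action sets.

We find this rate for the Euclidean metric and for priors that are smoothed in the sense of [20]. The entropy integral is replaced by the Gaussian width, which it approximates within a factor $O(\log d)$ [22], and $\sqrt{dT}$ is replaced by $(d+\log T)\log T/\sigma$. Our main lower bound applies Lai's change of measure to all the edges of a polytope, whose contributions turn out to add up to the Gaussian width. To show that no action set is harder than our examples, we prove a dimension-free maximal inequality for sets of near-optimal actions.

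Section 2 describes the model. Section 3 develops the lower-bound constructions and the geometric tools, and Section 4 proves the main theorems. Section 5 treats the unit ball and Two Steps Thompson Sampling, and Section 6 concludes.

## 2 Problem setup

Let $d\ge2$, let $T$ be even, and let $\mathcal A\subset\mathbb R^d$ be compact with at least two points. The steps are grouped into pairs $t=1,\dots,T/2$. In pair $t$ the agent plays $A_t$ and $A_t'$ and observes $R_t(A_t)$ and $R_t(A_t')$, where
$$R_t(a)=\langle a,\Theta\rangle+N_t(a).$$
Given $\Theta$, the processes $N_t$ are centered, independent and identically distributed. A policy may use all earlier rewards, including the first reward of the current pair.

### 2.1 Smooth rewards and smoothed priors

A variable $X$ has *variance proxy* $s^2$ if $\mathbb Ee^{\lambda X}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.

**Definition 1 (Smooth rewards).** The rewards are *smooth* if, given $\Theta$, each increment $N_t(a)-N_t(b)$ has variance proxy $|a-b|^2$.

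This is the Euclidean case of the hypothesis in [12], with two points made explicit. First, the condition applies to the centered rewards, since otherwise it forces all means to be equal. Second, both rewards of a pair come from one draw of the process. The proof in [12] needs this when it subtracts them. With a fresh draw at each step, classical additive Gaussian noise would be smooth for every metric. Our proofs use no result of [12].

**Definition 2 (Smoothed prior).** For $0<\sigma\le1$, a prior is *$\sigma$-smoothed* if $\Theta=\Theta_0+\sigma G$, where $\Theta_0$ is any random vector in the unit ball and $G\sim N(0,I_d)$ is independent of it.

### 2.2 The Bayesian regret and Two Steps Thompson Sampling

Let $h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle$, and let $A^\star$ attain $h(\Theta)$. The *gap* of $a$ is $\Delta(a)=h(\Theta)-\langle a,\Theta\rangle$, and the regret of a policy is
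$$\mathrm{REG}_T=\mathbb E\sum_{t=1}^{T/2}\big(\Delta(A_t)+\Delta(A_t')\big).$$
We write $\mathrm{REG}^\star_T(\mathcal A)$ for the infimum over policies of the supremum of $\mathrm{REG}_T$ over $\sigma$-smoothed priors and smooth rewards.

Two Steps Thompson Sampling (2-TS) draws two independent posterior samples at the start of each pair and plays their optimal actions.

### 2.3 Notation

For a set $S$, let $D(S)$ be its diameter and $w(S)=\mathbb E\sup_{a\in S}\langle a,G\rangle$ its Gaussian width. Let $w_\perp(S)$ be the smallest Gaussian width of an orthogonal projection of $S$ onto a hyperplane. We put
$$w=w(\mathcal A),\quad D=D(\mathcal A),\quad \kappa=w/\sigma,\quad \mathcal A(r)=\{a\in\mathcal A:\Delta(a)\le r\},\quad \Omega=\max_a\Delta(a).$$
Also, $\operatorname{osc}f=\max f-\min f$ and $\log_+=\max(\log,0)$. The letters $c,C$ denote positive universal constants unless stated otherwise.

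## 3 Hard Instances and Near-Optimal Actions

All our lower bounds use the *Gaussian instance*
$$\Theta\sim N(0,\sigma^2I_d),\qquad N_t(a)=\langle a,G_t\rangle+\tau Z_t,\tag{2}$$
with independent standard Gaussians $G_t\in\mathbb R^d$ and $Z_t\in\mathbb R$. It is smooth for every $\tau\ge0$, and the policy is allowed to know it.

### 3.1 The cost of estimation

**Proposition 1.** *In instance (2) with $\tau=0$, every policy satisfies:*

*(i) $\mathrm{REG}_T\ge\kappa\log(1+\sigma^2T/4)$ on every action set;*

*(ii) $\mathrm{REG}_T\ge\frac{d\kappa}{4\pi}\log\big(1+\frac{\sigma^2T}{2d}\big)$ on the unit ball.*

The proof, in Appendix B.1, bounds the posterior variance in the manner of [17].

### 3.2 The cost of comparing adjacent vertices

Let $\mathcal A$ be the vertex set of a polytope in *general position*, meaning that the two endpoints of each edge are linearly independent. For an oriented edge $(a,b)$, put $\ell=|a-b|$ and fix a vector $v$ with
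$$\langle a,v\rangle=0,\qquad\langle a-b,v\rangle=1.$$
Moving the parameter along $v$ changes the gap between $a$ and $b$, and this cannot be detected by playing $a$ alone.

Let $F_{ab}\subset(a-b)^\perp$ be the set of parameters at which both $a$ and $b$ are optimal. Let $p$ be the density of $N(0,\sigma^2I_d)$, and let $p(E)$ be its surface integral over $E\subset F_{ab}$. Finally, let $I_v(A,A')$ be twice the Kullback–Leibler divergence between the laws of $(R_t(A),R_t(A'))$ at the parameters $\theta$ and $\theta+v$. It does not depend on $\theta$. We have $I_v(a,a)=0$, and $I_v\le|v|^2$ by data processing.

**Proposition 2.** *Summing over oriented edges,*
$$\sum_{(a,b)}\ell\,p(F_{ab})=2\kappa.\tag{3}$$
*Moreover, let $0<\varepsilon\le1\le\rho$, let $0<x_0\le\min\ell$, and let $E_{ab}\subset F_{ab}$ be measurable. Suppose that at each parameter $y+xv$ with $y\in E_{ab}$ and $|x|\le x_0$:*

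*(i) $a$ and $b$ are strictly better than all other actions;*

*(ii) $1/\rho\le p(y+xv)/p(y)\le\rho$;*

*(iii) if $x>0$, then $I_v(A,A')\le\rho\,(\Delta(A)+\Delta(A'))/(\ell^2x)$ for all $A,A'\in\mathcal A$.*

*Then, in instance (2), every policy satisfies*
$$\mathrm{REG}_T\ge\frac1{2\rho^2(1+\varepsilon)^3}\sum_{(a,b)}\ell\,p(E_{ab})\,\log_+^2\frac{\varepsilon^3Tx_0^2}{16\ell^2\log T}.$$

The proof is in Appendix B.2.

### 3.3 Why the two costs do not multiply

The first cost carries a factor $d$ and the second an extra factor $\log T$. One might hope to construct an action set on which both factors appear together. The next result is the obstruction. Define
$$M=\sup_{r>0}\frac{D(\mathcal A(r))^2}r,\qquad M_\perp=\sup_{r>0}\frac{w_\perp(\mathcal A(r))^2}r.$$

**Proposition 3.** *For every $\sigma$-smoothed prior:*

*(i) $\mathbb P(M>L)\le24\kappa/L$ for all $L>0$;*

*(ii) $\mathbb E\int_{s}^\infty w(\mathcal A(r))^2r^{-2}\,dr\le4\kappa\big(1+\log_+(\sigma w/s)\big)$ for all $s>0$;*

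*(iii) $\mathbb EM_\perp^{3/2}\le C\kappa^{3/2}$ if $\mathcal A$ is finite.*

Already with two actions, $M$ has infinite mean, and this heavy tail produces the extra logarithm. Part (iii) shows that removing a single direction at each scale restores integrability.

The proof is in Appendix B.3. Part (i) uses the method of touching paraboloids [7], and a related single-scale estimate appears in [6]. Part (ii) uses Gaussian smoothing of $h$, as in [2]. Part (iii) is a quantitative relative of Alberti's rank-one theorem [4].

**Proposition 4.** *There is a policy, depending only on $\mathcal A$ and $T$, with $\mathrm{REG}_T\le C\kappa(d+\log T)\log T$ for all $\sigma$-smoothed priors and all smooth rewards.*

The policy handles the exceptional direction at each scale by chaining, and it uses one experimental design for the remaining directions at all scales together. It is analyzed in Appendix B.4. We make no claim of computational efficiency.

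## 4 Main results

**Theorem 1 (Optimal rate).** *Let $T\ge C(d/\sigma)^3$. Every action set satisfies $\mathrm{REG}^\star_T(\mathcal A)\ge c\kappa\log T$, and for every $w>0$,*
$$c\,\frac w\sigma(d+\log T)\log T\;\le\sup_{\mathcal A:\,w(\mathcal A)=w}\mathrm{REG}_T^\star(\mathcal A)\;\le\;C\,\frac w\sigma(d+\log T)\log T.$$

*Proof.* The first claim is Proposition 1(i), and the upper bound is Proposition 4. In instance (2) with $\tau=0$, dilating $\mathcal A$ multiplies the regret and the width by the same factor. The ball gives the lower bound $c\kappa d\log T$. It therefore suffices to prove the bound $c\kappa\log^2T$ for $\mathcal A=\{-1,1\}^d$.

Let $b$ be $a$ with coordinate $i$ flipped, so that $\ell=2$. Take $v_i=a_i/2$ and $v_j=-a_j/(2d-2)$ for $j\ne i$. Then $|v|^2\le1/2$. Set $x_0=\sigma/(2d)$, $\rho=3$, $\varepsilon=1$ and
$$E_{ab}=\{y\in F_{ab}:\ |y|\le4\sigma\sqrt d,\ \ |y_j|\ge\sigma/d\text{ for }j\ne i\}.$$
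A union bound and Markov's inequality give $p(E_{ab})/p(F_{ab})\ge1-\sqrt{2/\pi}-1/16\ge1/8$.

We check the conditions of Proposition 2. At $y+xv$, coordinate $i$ is strictly the smallest in absolute value and the other coordinates have the signs of $a$. This gives (i). The logarithm of the density ratio has absolute value at most $(x_0|y||v|+x_0^2|v|^2/2)/\sigma^2<\log3$, which gives (ii). Every pair other than $(a,a)$ has regret at least $x$ and $I_v\le1/2$, which gives (iii). Using (3), we obtain
$$\mathrm{REG}_T\ge c\kappa\log_+^2\frac{\sigma^2T}{256\,d^2\log T}\ge c'\kappa\log^2T.\tag{4}$$
∎

For polytopes, the Gaussian width is the exact constant.

**Theorem 2 (Sharp constant).** *Let $\mathcal A$ be the vertex set of a polytope in general position, let $\Theta\sim N(0,\sigma^2I_d)$, and let $\delta>0$. There is a $\tau$ such that, for all large $T$, every policy in instance (2) has*
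$$\mathrm{REG}_T\ge(1-\delta)\,\frac{w(\mathcal A)}\sigma\,\log^2T.$$
*Conversely, for all large $T$, some policy has regret at most $(1+\delta)\frac{w(\mathcal A)}\sigma\log^2T$ for all smooth rewards.*

*Proof.* Fix a small $\varepsilon$ and put $\rho=1+\varepsilon$. Moving the parameter by $v$ shifts the mean of $(R_t(a),R_t(b))$ by $(0,-1)$. Hence
$$\frac1{I_v(a,b)}=\operatorname{Var}\big(N_t(b)\mid N_t(a)\big)=\ell^2-\frac{\langle a-b,a\rangle^2}{|a|^2+\tau^2}.$$
Choose $\tau$ so that $I_v(a,b)\le\rho/\ell^2$ on all edges. By data processing, condition (iii) then holds for all $A,A'\in\{a,b\}$.

Choose compact sets $E_{ab}$ in the relative interior of $F_{ab}$ with $p(E_{ab})\ge(1-\varepsilon)p(F_{ab})$. Near $E_{ab}$, the gaps of all other actions are bounded away from zero. Since $I_v\le|v|^2$, all three conditions hold for a small $x_0$ that does not depend on $T$. Proposition 2 gives
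$$\mathrm{REG}_T\ge\Big(\frac{1-\varepsilon}{(1+\varepsilon)^5}-o(1)\Big)\kappa\log^2T.$$
The converse is proved in Appendix B.5. ∎

## 5 Applications to the unit ball and to Two Steps Thompson Sampling

Subsets of the unit ball have width at most $\sqrt d$. The ball itself and $\{\pm d^{-1/2}\}^d$ have width at least $\sqrt{2d/\pi}$. This gives the counterpart of the bound $7d\sqrt T$ in [12].

**Corollary 1.** *For $T\ge C(d/\sigma)^3$, the supremum of $\mathrm{REG}^\star_T(\mathcal A)$ over subsets of the unit ball is $\Theta\big(\frac{\sqrt d}\sigma(d+\log T)\log T\big)$.*

Some condition on the prior is necessary. Taking $\sigma^2=d/T$ in Proposition 1(ii) gives regret $cd\sqrt T$ for $T\ge d$. The rate of [12] is therefore tight for smooth rewards when the prior may shrink with $T$. For a fixed smoothed prior, it is far from tight even for 2-TS.

**Theorem 3 (Regret of 2-TS).** *For every compact action set, every $\sigma$-smoothed prior and all smooth rewards,*
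$$\mathrm{REG}_T^{\text{2-TS}}\le C\kappa d^2\log^3T.$$

On convex sets, the term $\log^2T$ can be avoided.

**Proposition 5.** *If $\mathcal A$ is convex, then $\mathrm{REG}^\star_T(\mathcal A)\le C\kappa d\log T$.*

The proofs are in Appendices B.6 and B.7. By Proposition 1(ii), the last bound is tight on the ball.

It also shows that 2-TS is not optimal for fixed priors. Take $\mathcal A=[-1,1]^d$ in instance (2) with $\tau=0$. The posterior has a density, so 2-TS almost surely plays only vertices, and (4) applies to it. For $T\ge C(d/\sigma)^3$, its regret is thus at least $c(\log T)/d$ times the optimal regret.

## 6 Conclusion

For Euclidean smooth rewards and smoothed priors, the bound (1) can be lowered to order $\frac w\sigma(d+\log T)\log T$, and no further in terms of these parameters. The Gaussian width cannot be replaced by a smaller measure of complexity on any polytope in general position, because it is the exact leading constant there. The worst-case dependence of 2-TS on $T$ lies between $\log^2T$ and $\log^3T$, and we have not determined it. Other metrics also remain open.

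## Appendix A. Additional Lemmata

**Lemma 1** ([22, Chapters 7–8] and [21]).

*(a) For compact $S$, we have $D(S)\le\sqrt{2\pi}\,w(S)$ and $\mathbb E(\operatorname{osc}_S\langle\cdot,G\rangle)^2\le Cw(S)^2$. In particular, $\mathbb E\Omega^2\le Cw^2$.*

*(b) (Gordon) If $0\in S$ and $\Gamma$ is a standard Gaussian $d\times2$ matrix, then $\mathbb E\min_{|z|=1}\max_{a\in S}\langle a,\Gamma z\rangle\ge w(S)-\sqrt2D(S)$.*

*(c) (Talagrand) Let $\phi$ map a finite set $S$ into a Euclidean space. If each $X_a-X_b$ has variance proxy $|\phi(a)-\phi(b)|^2$, then $\mathbb P\big(\operatorname{osc}X>Cu\,w(\phi(S))\big)\le2e^{-u^2}$ for $u\ge1$.*

*(d) (van Handel) If $\langle z,\xi\rangle$ has variance proxy $1$ for every unit vector $z$, then $\mathbb Ef(\xi)\le\mathbb Ef(CG)$ for every convex $f$.*

**Lemma 2** (cf. [16]). *Every nonempty finite $X\subset\mathbb R^d$ contains $x_1,\dots,x_{2d}$, possibly repeated, such that $V=\sum x_ix_i^\top$ is invertible on the span of $X$ and $x^\top V^{-1}x\le1$ for all $x\in X$.*

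*Proof.* Maximize $\det V$ on the span. Given $x=x_{2d+1}\in X$, put $q_i=x_i^\top(V+xx^\top)^{-1}x_i$. Removing $x_i$ multiplies $\det(V+xx^\top)$ by $1-q_i$, so $q_{2d+1}$ is the smallest of the $q_i$. They sum to at most $d$, so $q_{2d+1}<1/2$. Finally, $x^\top V^{-1}x=q_{2d+1}/(1-q_{2d+1})$. ∎

**Lemma 3 (One experiment for all scales).** *Fix $\delta\in(0,1)$. For each nonempty finite $S\subset\mathcal A$ and $r>0$, there is a map $\phi_{S,r}$ from $S$ into a Euclidean space, with $w(\phi_{S,r}(S))\le\delta r$, such that the following holds.*

*For every finite list $(S_j,r_j)$, a nonadaptive experiment returns functions $f_j:S_j\to\mathbb R$ for which, given $\Theta$, the error $f_j(a)-f_j(b)-\langle a-b,\Theta\rangle$ has variance proxy $|\phi_{S_j,r_j}(a)-\phi_{S_j,r_j}(b)|^2$.*

*The experiment plays at most $C_\delta D(S_j)^2/r_j^2$ pairs from each $S_j$, followed by at most $2d$ blocks. Each block consists of $n_j$ pairs from a single $S_j$, where*
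$$n_j\le C_\delta\Big(1+\frac{D(S_j)}{r_j}+\frac{(D(S_j)+w_\perp(S_j))\,w_\perp(S_j)}{r_j^2}\Big).$$

*Proof.* Let $\Lambda\ge1$ be large, and consider one $(S,r)$. Let $e$ be the unit normal of a hyperplane attaining $w_\perp(S)$. Put $\omega=w_\perp(S)+r$, and let $m\ge0$ be the least integer with $2^{-m}D(S)\le\omega$.

*Links.* The values $\langle a,e\rangle$, $a\in S$, lie in an interval of length $D(S)$. Bisecting it $i$ times partitions $S$ into at most $2^i$ cells. Let $\pi_i(a)$ be a fixed representative of the level-$i$ cell containing $a$. By Lemma 1(a), the *link* $(\pi_i(a),\pi_{i-1}(a))$ has length at most $C2^{-i}D(S)$ for $1\le i\le m$. Each level-$m$ cell has Gaussian width and diameter at most $C\omega$.

Play each level-$i$ link $\lceil\Lambda2^{-3i/2}D(S)^2/r^2\rceil$ times and average the reward differences. The error has variance proxy $s_i^2=C2^{-i/2}r^2/\Lambda$. There are no links if $m=0$. Otherwise $D(S)>r$ and $2^m\le2D(S)/r$, so the links use at most $C\Lambda D(S)^2/r^2$ pairs.

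*Blocks.* Put $n=\lceil\Lambda(1+m)\omega^2/r^2\rceil$. This satisfies the stated bound, because $1+m\le1+2D(S)/\omega$. Apply Lemma 2 to the vectors $\sqrt{n_j}\,(a-b)/|a-b|$, over all $j$ and all distinct $a,b\in S_j$. (If there are none, no experiment is needed.) Play each selected pair $n_j$ times. Least squares on the normalized reward differences gives an estimate $\hat\theta$ such that $\langle z,\hat\theta-\Theta\rangle$ has variance proxy $z^\top V^{-1}z$ for $z$ in the span. For $z=a-b$ with $a,b\in S_j$, this is at most $|a-b|^2/n_j$.

*Estimator.* Let $f(a)$ be $\langle a-\pi_m(a),\hat\theta\rangle$ plus the estimates of the $m$ links of $a$. The vector $\phi(a)$ has one coordinate for each link, equal to $s_i$ on the level-$i$ link of $a$ and zero on the other links. It also has one copy of $\mathbb R^d$ for each level-$m$ cell, holding $\sqrt{2/n}\,(a-\pi_m(a))$ in the cell of $a$ and zero elsewhere.

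The link estimates and $\hat\theta$ are independent given $\Theta$, so the increments have the required variance proxy. Gaussian concentration and a union bound over the cells give
$$w(\phi(S))\le C\sum_{i=1}^ms_i\sqrt i+C\omega\sqrt{(1+m)/n}\le Cr/\sqrt\Lambda.$$
Take $\Lambda=C^2/\delta^2$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

(i) Reveal $\Theta+G_1,\dots,\Theta+G_t$ before pair $t$, which can only help the agent. The posterior mean has law $N(0,(\sigma^2-v_t)I)$, where $v_t=1/(\sigma^{-2}+t)$. Each action in the pair therefore earns at most $w\sqrt{\sigma^2-v_t}\le\sigma w-\kappa v_t/2$ in expectation. Since $\mathbb Eh(\Theta)=\sigma w$, the regret is at least $\kappa\sum_tv_t\ge\kappa\log(1+\sigma^2T/4)$.

(ii) Pair $t$ reveals the projection of $\Theta+G_t$ onto a subspace of dimension at most two. The posterior after this pair is thus $N(\mu,\Sigma)$ with $\operatorname{tr}\Sigma^{-1}\le d\sigma^{-2}+2t$. Under it, neither action of the pair has a larger expected reward than a unit vector $e$ maximizing $\langle e,\mu\rangle$.

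Let $P$ project onto $e^\perp$. Then $\Delta(e)\ge|P\Theta|^2/(2|\Theta|)$, and Cauchy–Schwarz gives $\mathbb E\Delta(e)\ge(\mathbb E|P\Theta|)^2/(2\sigma w)$. Under the posterior,
$$\mathbb E|P\Theta|\ge\mathbb E|P(\Theta-\mu)|\ge\sqrt{\tfrac2\pi\operatorname{tr}(P\Sigma P)}\ge\sqrt{\tfrac2\pi}\,\frac{d-1}{\sqrt{\operatorname{tr}\Sigma^{-1}}}.$$
These steps use symmetry and convexity, Jensen's inequality in an eigenbasis, and Cauchy–Schwarz for the trace. As $w^2\le d$ and $d-1\ge d/2$, we get $\mathbb E\Delta(e)\ge d\kappa/(4\pi(d\sigma^{-2}+2t))$. Summing over both actions and over $t$ proves the claim. ∎

### B.2 Proof of Proposition 2

Let $C_a$ be the cone of parameters at which $a$ is optimal. Its facets are the sets $F_{ab}$, with inward normals $(a-b)/\ell$. Since $\theta p(\theta)=-\sigma^2\nabla p(\theta)$, the divergence theorem gives
$$\sigma w=\sum_a\int_{C_a}\langle a,\theta\rangle p(\theta)\,d\theta=\sigma^2\sum_{(a,b)}\frac{\langle a,a-b\rangle}\ell\,p(F_{ab}).$$
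Combining the two orientations of each edge yields (3).

Let $\mathcal R(\theta)$ be the expected regret of the policy at $\theta$. For $y\in E_{ab}$ and $0<x\le x_0$, put $\theta=y+xv$ and $\theta'=y-\varepsilon xv$. By the chain rule and (iii), the divergence between the laws of the two histories is
$$\mathrm{KL}=\frac{(1+\varepsilon)^2x^2}2\,\mathbb E_\theta\sum_tI_v(A_t,A_t')\le\frac{(1+\varepsilon)^2\rho x}{2\ell^2}\mathcal R(\theta).$$
This remains valid when $A_t'$ depends on $R_t(A_t)$, since the conditional Gaussian divergence depends only on the two actions.

Apply the Bretagnolle–Huber inequality $\mathbb P_\theta(E)+\mathbb P_{\theta'}(E^c)\ge\frac12e^{-\mathrm{KL}}$ to the event that $a$ is played at most $T/2$ times. By (i),
$$\mathcal R(\theta)+\mathcal R(\theta')\ge\tfrac14\varepsilon xTe^{-\mathrm{KL}}.$$
Set
$$H=16\varepsilon^{-3}\log T,\qquad\lambda=\log_+\frac{Tx^2}{H\ell^2}\le\log T,\qquad Y=\frac{2\ell^2\lambda}{(1+\varepsilon)^2\rho x}.$$
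If $\mathcal R(\theta)<Y$, then $\mathrm{KL}<\lambda$, and so $\mathcal R(\theta)+\mathcal R(\theta')\ge\varepsilon H\ell^2/(4x)\ge2Y/\varepsilon^2$. In either case,
$$Y\le\mathcal R(\theta)+\tfrac{\varepsilon^2}2\big(\mathcal R(\theta)+\mathcal R(\theta')\big).$$

Integrate this against $p(y)\,dy\,dx/\ell$ and sum over oriented edges. The map $(y,x)\mapsto\theta$ has Jacobian $1/\ell$. By (i), the regions covered by $\theta$ for different oriented edges are disjoint, and the same holds for $\theta'$. By (ii), the right side therefore contributes at most
$$\rho\Big(1+\tfrac{\varepsilon^2}2\big(1+\tfrac1\varepsilon\big)\Big)\mathrm{REG}_T\le\rho(1+\varepsilon)\mathrm{REG}_T.$$
On the left, use $\int_0^{x_0}\lambda\,dx/x=\frac14\log_+^2\big(Tx_0^2/(H\ell^2)\big)$. ∎

### B.3 Proof of Proposition 3

For (i) and (iii), we condition on $\Theta_0$ and rescale $\Theta$, so that $\Theta=\theta_0+G$ with $\theta_0$ arbitrary and $\kappa=w$. We also translate $\mathcal A$ so that it contains $0$.

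**(i)** First let $\mathcal A$ be finite. Let $a(x)$ maximize $\langle a,x\rangle+|a|^2/(2L)$, with a fixed rule for ties. At $\theta=x+a(x)/L$, the action $a=a(x)$ satisfies
$$\langle a-b,\theta\rangle\ge|a-b|^2/(2L)\quad\text{for all }b\in\mathcal A.\tag{5}$$
It is thus the unique optimal action at $\theta$, so the piecewise translation $x\mapsto\theta$ is injective. The probability of its image is
$$\mathbb E\exp\Big(-\frac{\langle G,a(\Theta)\rangle}L-\frac{|a(\Theta)|^2}{2L^2}\Big)\ge1-\frac wL-\frac{\pi w^2}{L^2}.$$
Hence some action satisfies (5) with probability at least $1-3w/L$, a bound that is trivial if $L\le3w$.

For compact $\mathcal A$, take increasing finite subsets with dense union. If (5) holds for infinitely many of them, then it holds for $\mathcal A$ by compactness. The reverse Fatou lemma therefore preserves the probability bound. Finally, (5) implies $M\le8L$.

**(ii)** For an independent standard Gaussian vector $G'$, let $\Psi(\eta)=\mathbb E[h(\Theta+\eta G')\mid\Theta]-h(\Theta)\ge0$. Subadditivity of $h$ gives
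$$\mathbb E\Psi(\eta)\le\big(\sqrt{\sigma^2+\eta^2}-\sigma\big)w\le\min\{\kappa\eta^2/2,\;w\eta\}.\tag{6}$$
Write $w_r=w(\mathcal A(r))$. Restricting the maximum in $h$ to $\mathcal A(r)$ shows that $\Psi(\eta)\ge\eta w_r-r$. Thus $\eta w_r\ge2r$ implies $r\le\Psi(\eta)$, and
$$\int_s^\infty\frac{w_r^2}{r^2}dr=8\int_s^\infty\!\!\int_0^\infty\mathbf 1\{\eta w_r\ge2r\}\frac{d\eta}{\eta^3}\,dr\le8\int_{2s/w}^\infty\frac{\Psi(\eta)}{\eta^3}d\eta.$$
Take expectations and apply (6), splitting the integral at $\eta=2\sigma$.

**(iii)** Let $\Gamma$ be an independent standard Gaussian $d\times2$ matrix. For a planar set, let $\iota(\cdot)$ be the inradius of its convex hull.

*Step 1: every finite $S$ satisfies $\mathbb E\iota(\Gamma^\top S)\ge cw_\perp(S)$.*

If $D(S)\le w(S)/2$, translate $S$ to contain $0$ and apply Lemma 1(b).

Otherwise, let $e$ be a unit vector along a diameter of $S$, and put $g=\Gamma^\top e$. The polygon $\operatorname{conv}\Gamma^\top S$ contains a segment of length $D(S)|g|$ parallel to $g$. Let $W$ be the breadth of the polygon perpendicular to $g$, so that its area is at least $D(S)|g|W/2$.

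The variable $W$ is independent of $g$ and has the law of $\operatorname{osc}\langle\cdot,G\rangle$ over the projection of $S$ onto $e^\perp$. By Lemma 1(a) and Hölder's inequality, $(\mathbb E\sqrt W)^2\ge c\,\mathbb EW\ge cw_\perp(S)$. By Cauchy's formula, the expected perimeter is $2\pi w(S)\le4\pi D(S)$. The area of a planar convex set is at most its inradius times its perimeter. Hence
$$\mathbb E\iota(\Gamma^\top S)\ge\frac{(\mathbb E\sqrt{\text{area}})^2}{\mathbb E\,\text{perimeter}}\ge cw_\perp(S).$$

*Step 2: the variable $m(\Theta,\Gamma)=\sup_r\iota(\Gamma^\top\mathcal A(r))^2/r$ satisfies $\mathbb P(m>L)\le Cw^2/L^2$.*

For $x$ in the open unit disc of $\mathbb R^2$, define
$$\theta(x)=\theta_0+\sqrt{1-|x|^2}\,G+\Gamma x,\qquad\Gamma_x=\Gamma-\frac{Gx^\top}{\sqrt{1-|x|^2}}.$$
Then $\theta(x)$ has the law of $\Theta$. Its derivative $\Gamma_x$ is uncorrelated with it, and hence independent of it. The rows of $\Gamma_x$ are independent Gaussians with a common covariance that dominates $I_2$. An expanding linear map does not decrease inradii, so
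$$\mathbb P\big(m(\theta(x),\Gamma_x)>L\big)\ge\mathbb P\big(m(\Theta,\Gamma)>L\big).\tag{7}$$

Let $Z=\max_a(|\langle a,G\rangle|+|\Gamma^\top a|)$, so that $\mathbb EZ^2\le Cw^2$. Fix $G$ and $\Gamma$. The functions
$$f_a(x)=\langle a,\theta(x)\rangle-Z\sqrt{1-|x|^2}$$
are convex. Their gradients equal $\Gamma_x^\top a$ plus a vector that does not depend on $a$, and they have norm at most $2Z$ when $|x|\le1/2$. Put $f=\max_af_a$. Its Monge–Ampère measure $\nu(E)=\operatorname{area}(\partial f(E))$, restricted to $\{|x|\le1/2\}$, has mass at most $4\pi Z^2$.

Suppose that $L\ge16Z$, $|x|<1/4$ and $m(\theta(x),\Gamma_x)>L$. For some $r$, the convex hull of $\{\nabla f_a(x):f_a(x)\ge f(x)-r\}$ then contains a disc with center $q_0$ and radius $\iota\le2Z$, where $\iota^2>Lr$. Consequently
$$f(y)\ge f(x)-r+\langle q_0,y-x\rangle+\iota|y-x|.$$
Let $B$ be the disc of radius $2\iota/L\le1/4$ around $x$. If $|q-q_0|\le\iota/2$, then $f(y)-\langle q,y-x\rangle>f(x)$ on the boundary of $B$. This function of $y$ has an interior minimum, so $q\in\partial f(B)$. Therefore
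$$\nu(B)\ge\pi\iota^2/4=(L^2/16)\operatorname{area}(B).$$

By the Hardy–Littlewood maximal inequality for $\nu$, the set $\{|x|<1/4:m(\theta(x),\Gamma_x)>L\}$ has area at most $CZ^2/L^2$. The same bound is trivial if $L<16Z$. Taking expectations and using (7) completes Step 2.

Step 1 gives $M_\perp\le C\,\mathbb E[m\mid\Theta]$. Jensen's inequality and Step 2 then give $\mathbb EM_\perp^{3/2}\le C\,\mathbb Em^{3/2}\le Cw^{3/2}$. ∎

### B.4 Proof of Proposition 4

Replacing $\mathcal A$ by a sufficiently fine finite net costs at most $w$ in regret and does not increase the width. We therefore assume that $\mathcal A$ is finite. Put $r_j=2^{-j}wT$ and $K=\lceil3\log_2T\rceil$. Since gaps are nonnegative, we may let the exploration below continue past time $T$ in the analysis.

**The policy.** We combine elimination with backtracking, in the spirit of noisy search [11]. The policy keeps a stack of nodes at depths $0,\dots,k$, carrying sets $S_0\supset\dots\supset S_k$. Initially there is one node, with $S_0=\mathcal A$.

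In each *stage*, the policy runs the experiment of Lemma 3 on $(S_j,r_j)_{j\le k}$, with a small universal $\delta$. The *age* of a node is the number of stages in which it has taken part. Let $\bar f^{(i)}$ be the average of its first $i$ estimates. A node at depth $j$ and of age $i\in\{2,4,8,\dots\}$ raises an *alarm* if
$$\operatorname{osc}\big(\bar f^{(i)}-\bar f^{(i/2)}\big)>i^{-1/4}r_j/48.$$
The stage ends by creating one node of age zero:

- If there is an alarm, delete the shallowest alarming node and all deeper nodes. In its place put a new node with the same set.
- Otherwise, add a node with $S_{k+1}=\{a\in S_k:\bar f^{(1)}(a)\ge\max\bar f^{(1)}-r_k/4\}$, using the estimate of the deepest node.

When a node of depth $K$ is created, the policy plays one of its actions for all remaining steps. Note that ages strictly decrease with depth.

**Errors of one node.** Condition on $\Theta$ and on the history when a node of depth $j$ is created. Let $e_i=\operatorname{osc}(\bar f^{(i)}-\langle\cdot,\Theta\rangle)/r_j$. The successive error increments are conditionally subgaussian with respect to the same map $\phi_{S_j,r_j}$, and we set them to zero after the node is deleted or exploration ends. By Lemma 1(c), for $u\ge1$, the node reaches age $i$ with $e_i>Cu\delta/\sqrt i$ with probability at most $2e^{-u^2}$.

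An alarm at age $i$ requires $\max(e_i,e_{i/2})>i^{-1/4}/96$. It therefore has probability at most $4\exp(-c\sqrt i/\delta^2)$.

Call the node *faulty* if $e_1>1/4$. The alarm thresholds sum to less than $r_j/8$. A faulty node that survives its $i$-th stage must thus have $e_{i'}>1/8$, where $i'$ is the largest power of two not exceeding $i$. This has probability at most $2\exp(-ci/\delta^2)$.

We can now fix $\delta$ so that
$$\sum_ii\,\mathbb P(\text{alarm at age }i)\le\tfrac12,\qquad\sum_i4^i\,\mathbb P(\text{faulty and survives its $i$-th stage})\le1.\tag{8}$$

**Number of stages.** Let $U$ be the number of stages. Exactly one node takes part for the first time in each stage, and an alarm at age $i$ deletes at most $i$ nodes. The stack never has more than $K+1$ nodes, so the number of completed stages is at most $K$ plus the number of deletions. By (8), for every integer $m$,
$$\mathbb E[U\wedge m\mid\Theta]\le K+\tfrac12\mathbb E[U\wedge m\mid\Theta].$$
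Hence $\mathbb E[U\mid\Theta]\le2K$.

**Quality of the stack.** Let $X_s$ be the largest age of a faulty node in the stack after stage $s$, or zero if there is none. Charging each term to the node that attains $X_s$ and using (8), we get
$$\mathbb E\Big[\sum_{s=0}^U4^{X_s}\,\Big|\,\Theta\Big]\le2\,\mathbb E[U\mid\Theta]+1\le5K.\tag{9}$$

Assume that $\Omega\le r_0$. If $A^\star\in S_j$ and the node at depth $j$ is not faulty, then $A^\star\in S_{j+1}\subset\mathcal A(r_{j+1})$. Thus $S_j\subset\mathcal A(r_j)$ down to and including the shallowest faulty node. At most $X_s$ nodes lie below that node. Therefore
$$S_j\subset\mathcal A(2^{X_s}r_j)\quad\text{for every }j.$$

**Regret.** Write $F=2^{X_s}$. In stage $s+1$, a pair from $S_j$ has regret at most $2\min(\Omega,Fr_j)$. By Lemmas 3 and 1(a), the links cost at most
$$CF^2\sum_j\frac{w(\mathcal A(Fr_j))^2}{Fr_j}\le CF^2J,\qquad J=\int_{r_K}^\infty\frac{w(\mathcal A(r))^2}{r^2}\,dr.$$
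The blocks cost at most $CF^2dQ$, where
$$Q=\Omega+w+M_\perp+\sqrt{MM_\perp}.$$

Both $J$ and $Q$ are functions of $\Theta$. Proposition 3(ii) gives $\mathbb EJ\le C\kappa\log T$. By parts (i) and (iii) and Hölder's inequality,
$$\mathbb E\sqrt{MM_\perp}\le(\mathbb EM^{3/4})^{2/3}(\mathbb EM_\perp^{3/2})^{1/3}\le C\kappa,$$
so $\mathbb EQ\le C\kappa$. By (9), all the stages together cost at most $CK\kappa(d+\log T)$ in expectation.

The final action costs at most $Tr_K\,\mathbb E2^{X_U}\le5Kw/T$. The excluded event $\Omega>r_0$ contributes at most $T\,\mathbb E\Omega^2/r_0\le Cw$. ∎

### B.5 Proof of the converse in Theorem 2

Here constants may depend on $\mathcal A$, $\sigma$ and a small $\varepsilon>0$. In sweep $m$, play every pair of distinct surviving actions once. Let $X_{ab}(m)$ be the average of the first $m$ values of $(R_t(a)-R_t(b))/|a-b|$, and let $\xi_{ab}(m)$ be its error. We regard these sequences as drawn in advance. Following [14], use the boundary
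$$\beta_m^2=2(1+\varepsilon)\log(eT/m)/m.$$
After sweep $m$, while there are survivors $a,b$ with $X_{ab}(m)>\beta_m$, remove one such $b$. Once a single action remains, play it.

Condition on $\Theta$, and put $\zeta=\max_{a,b}\max_{m\le T}(\xi_{ab}(m)-\beta_m)_+$. The product $m\beta_m$ increases on $[1,T]$. Doob's inequality on the intervals $[m_j,m_{j+1})$, with $m_j=(1+\varepsilon)^j$, gives
$$\mathbb P(\zeta\ge z)\le C\sum_j\frac{m_j}Te^{-m_jz^2/4}\le\frac C{Tz^2}.$$
Each removal lowers the best surviving mean by at most $D\zeta$. So some action with gap at most $|\mathcal A|D\zeta$ is never removed.

Charge the regret of each step to the worst survivor $b$. The event $|\mathcal A|D\zeta\ge\Delta(b)/2$ contributes at most $C/\Delta(b)$ to the expected charge of $b$. Outside this event, some $a$ with $\Delta(a)<\Delta(b)/2$ survives throughout. Then $b$ takes part in at most $1+\#\{m\le T:X_{ab}(m)\le\beta_m\}$ sweeps.

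For a fixed such $a$, put $\eta=\langle a-b,\Theta\rangle/|a-b|$. The expectation of the last count is at most
$$\#\{m\le T:\beta_m\ge(1-\varepsilon)\eta\}+\sum_me^{-m\varepsilon^2\eta^2/2}\le\frac{2\gamma\log_+(T\eta^2)+C}{\eta^2},\qquad\gamma=\frac{1+\varepsilon}{(1-\varepsilon)^2}.$$
Summing over the candidates $a$, the expected charge of $b$ is at most $C(\Delta(b)+\log T/\Delta(b))$.

No three vertices are collinear, so the gap of the third-best action is below $x$ with probability $O(x^2)$. After averaging over $\Theta$, all actions except the second-best therefore contribute $O(\log T)$.

Now let $a$ be the best action and $b$ the second-best, with $x=\Delta(b)$ and $\ell=|a-b|$. Outside the exceptional event, a sweep charged to $b$ is one pair with regret $x$. The expected charge is at most
$$\min\Big\{Tx,\ \frac{2\gamma\ell^2\log_+(Tx^2/\ell^2)+C}x+x\Big\}.$$
On the event that $a$ is best and $b$ is second-best, $x$ has a bounded density. By dominated convergence, as $x\downarrow0$ this density tends to $p(F_{ab})/\ell$ if $(a,b)$ is an edge, and to zero otherwise. Integrate, using the first bound for $x\le T^{-1/2}$. By (3),
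$$\mathrm{REG}_T\le\Big(\frac\gamma2\sum_{(a,b)}\ell\,p(F_{ab})+o(1)\Big)\log^2T=(\gamma\kappa+o(1))\log^2T,$$
uniformly over smooth rewards. ∎

### B.6 Proof of Theorem 3

Fix a pair $t$. Let $\theta^0=\Theta$, let $\theta^1,\theta^2$ be the posterior samples, and let $a^0,a^1,a^2$ be their optimal actions. Put
$$\psi_{ij}=\langle a^i-a^j,\theta^i-\theta^j\rangle.$$
This is the gap of $a^j$ at $\theta^i$ plus the gap of $a^i$ at $\theta^j$. The three parameters are exchangeable, so the expected regret of the pair equals
$$\mathbb E\psi_{12}\le\mathbb E\max_{i<j}\psi_{ij}\le3\,\mathbb E[\psi_{12}\mathbf 1_{E_t}],\qquad E_t=\{\psi_{12}\ge\psi_{01},\psi_{02}\}.$$
On $E_t$, both played actions belong to $\mathcal A(\psi_{12})$. Hence $|a^1-a^2|^2\le M\psi_{12}$, where $M$ depends only on the true parameter.

Let $u_t=(a^1-a^2)/|a^1-a^2|$, or zero if the actions agree. Put $V_t=I+\sum_{s<t}u_su_s^\top$ and $z_t=\|u_t\|_{V_t^{-1}}$. Let $\bar\theta_t$ be the ridge estimator based on the earlier normalized reward differences. By [1, Theorem 2 and Lemma 11], we have $\sum_tz_t^2\le2d\log T$ and, with probability at least $1-\delta$,
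$$\|\Theta-\bar\theta_t\|_{V_t}\le|\Theta|+\sqrt{d\log T+2\log(1/\delta)}.$$
As in [18], the same bound holds for each posterior sample. With $\beta=C\sqrt{d\log T}$, we therefore have $\|\theta^1-\theta^2\|_{V_t}\le\beta$ except with probability $T^{-2}$. Since $\mathbb E\psi_{12}^2\le Cw^2$, these exceptions contribute at most $Cw$ in total, by Cauchy–Schwarz.

Otherwise $\psi_{12}\le\beta z_t|a^1-a^2|$. On $E_t$, this gives $\psi_{12}\le\min\{M\beta^2z_t^2,\ D\beta z_t\}$. Summing over $t$,
$$\mathrm{REG}^{\text{2-TS}}_T\le Cw+Cd^2\log^2T\cdot\mathbb E\min\{M,D\sqrt T\}.$$
By Proposition 3(i) and $D\le\sqrt{2\pi}\,\kappa$, the last expectation is at most $C\kappa\log T$. ∎

### B.7 Proof of Proposition 5

Choose a point $a_0$ in the relative interior of $\mathcal A$, an orthonormal basis $(e_i)$ of the span of $\mathcal A-\mathcal A$, and $s>0$ such that all the points $a_0+se_i$ lie in $\mathcal A$.

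The policy runs in blocks. In each block, let $\hat a$ be optimal for the current estimate of $\Theta$, and put $a=(1-1/T)\hat a+a_0/T$. Play the pairs $(a,\,a+se_i/T)$, one for each $i$. All these actions have gap at most $\Delta(\hat a)+\Omega/T$.

After $m$ blocks, the averaged normalized differences estimate the projection of $\Theta$ onto the span. Given $\Theta$, the error $\xi$ has independent coordinates with variance proxy $1/m$. The choice of $\hat a$ gives $\Delta(\hat a)\le\langle\hat a-A^\star,\xi\rangle$, and hence
$$\Delta(\hat a)\le h(\Theta+2\xi)-h(\Theta)-2\langle A^\star,\xi\rangle.$$
The last term has mean zero. Applying Lemma 1(d) conditionally on $\Theta$, and then (6), we obtain $\mathbb E\Delta(\hat a)\le\mathbb E\Psi(C/\sqrt m)\le C\kappa/m$. Each block has at most $2d$ steps, and the first block costs at most $Cdw$. Summing over the blocks completes the proof. ∎
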